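# A STRONGER DUAL FOR LINEAR PROGRAMMING GAMES, WITH SHARP BOUNDS FOR PACKING PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gamble and Pazgal proved that optimal dual solutions give core allocations in a linear programming game. For every such game we construct a program of polynomial size whose optimal duals also lie in the core and include the dual allocations of all formulations in the same variables. For packing programs (nonnegative matrix, positive right hand side, no public constraints) we prove a converse: every core allocation becomes dual feasible when multiplied by a factor independent of the numerical data. With $n$ players and at most $d$ nonzero entries per column, the worst case factor is $\Theta(\log n/\log\log n)$ for $d=2$ and $\Theta(n^{(d-2)/(d-1)})$ for fixed $d\ge3$. It is exactly 2 when $d=2$, each player owns one constraint and there are no upper bounds. No formulation in the same variables does better. We also show that deciding whether the core equals the ordinary dual set is NP-hard.

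## 1. Introduction

Duality is the standard source of core allocations in optimization games. Shapley and Shubik [1972] identified the core of the assignment game with the optimal dual solutions, and Owen [1975] obtained core allocations from dual prices in every linear production game. Gamble and Pazgal [1995], cited below as GP, studied games whose players own the constraints of a linear program. Their main theorem places the set $D$ of optimal dual allocations inside the core. They prove equality for 0-1 matrices with unit right hand side and one constraint per player. They also observe that $D$ may be a small part of the core, and that it depends on how the program is written.

The known converses are exact statements for special data. Samet and Zemel [1984] gave a criterion for equality in a given game and two classes in which it holds. Deng, Ibaraki and Nagamochi [1999] treated 0-1 integer programs, and Du, Fang, Liu, Lu and Wu [2026] reached nonlinear objectives. Equality already fails for transportation games (Sánchez-Soriano, López and García-Jurado [2001]), and Vazirani [2023] asks where the other core allocations come from. Core membership is coNP-complete for production, $b$-matching and transportation games; see Fang et al. [2002], Biró et al. [2018] and Gangam, Taherijam and Vazirani [2025]. Algorithmic work therefore falls back on $D$ (Gangam et al. [2024]). For these games we know of no earlier bound, independent of the data, on how far the core can be from dual feasibility.

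We enlarge $D$ to a set $D^*$, still computed by one linear program of polynomial size, with $D\subseteq D^*\subseteq\mathrm{Core}$. We then ask by what factor a core allocation must be multiplied to become dual feasible. For the ordinary dual this factor is unbounded even on a single edge. For the new dual of a packing program with $n$ players and at most $d$ nonzero entries per column, its worst case is as follows.

| Packing programs | Worst case factor |
|---|---|
| $d=2$, one row per player, no upper bounds | $2$ |
| $d=2$ | $\Theta(\log n/\log\log n)$ |
| fixed $d\ge3$ | $\Theta(n^{(d-2)/(d-1)})$ |
| $d$ unrestricted | between $n^{1-o(1)}$ and $n$ |

The first line covers transportation games, and the second covers bipartite $b$-matching games with edge capacities.

Several of the tools are borrowed. Goemans and Skutella [2004] and Caprara and Letchford [2010] use valid inequalities to obtain cost shares in integer programming games. Our formulation is disjunctive in the sense of Balas [1979]. The rounding follows the pattern of sampling and alteration in Bansal et al. [2012], and one lower bound uses geometrically spaced scales as in Demaine et al. [2008].

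Section 2 describes the model and Section 3 constructs $D^*$. Section 4 treats the ordinary dual. The upper bounds in the table are proved in Section 5 and the lower bounds in Section 6. Section 7 deals with computational limits.

## 2. The Game and Its Dual Allocations

Let $(N,v)$ be a game with $n$ players. We write $w(S)=\sum_{i\in S}w_i$, and $1_S$ for the indicator vector of $S$. A vector $w$ is *unblocked* if $w(S)\ge v(S)$ for all $S$, and *efficient* if $w(N)=v(N)$. The *core* consists of the vectors with both properties. For $k\ge1$ the *$k$-core* consists of the efficient $w$ for which $kw$ is unblocked.

**The Model**

Consider a program

$$(P)\qquad \text{Max}\ \{cx \mid Ax\le b;\ Bx\le0;\ 0\le x\le u\}$$

that has an optimal solution. Here $A$ is an $m\times p$ matrix without zero columns, $b\ge0$ and $0<u_j\le\infty$. Constraints involving an infinite $u_j$ are always omitted. Row $A_h$ is owned by a player $o(h)$, every player owns at least one row, and the rows of $B$ are public.

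Let $V_i$ be the set of variables with a nonzero entry in a row of player $i$, and let $N_j=\{i\mid j\in V_i\}$. If $X$ is the feasible set, the game of GP is

$$v(S)=\text{Max}\ \{cx\mid x\in X_S\},\qquad X_S=\{x\in X\mid x_j=0\text{ unless }N_j\subseteq S\}.$$

Since $v\ge0$, unblocked vectors are nonnegative. We use three further terms.

- A *reformulation* of (P) is a program of the same form with the same variables, objective, players and sets $X_S$.
- (P) is a *packing program* if $A\ge0$, $b>0$ and there are no public constraints.
- A *transportation game* comes from a packing program without upper bounds in which $A$ is the incidence matrix of a bipartite graph, $b$ is integral and each node is a player.

A feasible dual solution, with the value of each upper bound divided among the players concerned, consists of $y,e\ge0$ and $Z_{ij}\ge0$ (for $i\in N_j$, $u_j<\infty$) such that

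$$(yA+eB)_j+\sum_{i\in N_j}Z_{ij}/u_j\ge c_j\qquad\text{for all }j.$$

It pays player $i$ the amount $\sum_{o(h)=i}b_hy_h+\sum_jZ_{ij}$. Let $F$ be the set of vectors that are coordinatewise at least such a payoff, and let $D$ be the set of efficient members of $F$. By LP duality, $D$ is the nonempty set of payoffs of optimal dual solutions. These are the allocations in Theorems 2–4 of GP.

**Lemma 1:** *We have $w\in F$ if and only if $cx\le wz$ on the cone*

$$K=\{(x,z)\ge0\mid Bx\le0;\ \ A_hx\le b_hz_{o(h)}\ \forall h;\ \ x_j\le u_jz_i\ \forall j,\ i\in N_j\}.$$

**Proof:** By Farkas' lemma, $cx-wz\le0$ on $K$ exactly when $(c,-w)$ is coordinatewise at most a nonnegative combination of the rows defining $K$. Call the multipliers $e$, $y$ and $Z_{ij}/u_j$. The $x$ coordinates give dual feasibility, and the $z$ coordinates say that $w$ is at least the payoff. Q.E.D.

One may read $z_i$ as the length of time for which player $i$ is hired in order to produce $x$.

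## 3. A Larger Set of Core Allocations

For $t\ge0$ put $X(t)=\{x\ge0\mid Ax\le tb;\ Bx\le0;\ x\le tu\}$. These sets increase with $t$, and $X(t)=tX$ for $t>0$.

Whatever is produced with the help of player $i$ must be produced while that player is present, subject to everybody's constraints. Accordingly, let $K^*$ be the cone of pairs $(x,z)$ with $z\ge0$ such that for every $i$ there are $x^i,\bar x^i$ and $t_i\ge0$ with

$$x=x^i+\bar x^i,\qquad x^i\in X(z_i),\qquad \bar x^i\in X(t_i),\qquad \bar x^i_j=0\ \ \forall j\in V_i.$$

These conditions are linear, so

$$(P^*)\qquad \text{Max}\ \{cx\mid (x,z)\in K^*;\ z_i\le1\ \forall i\}$$

is a linear program of $O(n)$ times the size of (P). Define

$$F^*=\{w\mid cx\le wz\text{ on }K^*\},\qquad D^*=\{w\in F^*\mid w(N)=v(N)\}.$$

Members of $F^*$ are nonnegative, since $(0,z)\in K^*$ for all $z\ge0$. By Farkas' lemma they are exactly the multipliers of the constraints $z_i\le1$ in feasible dual solutions of $(P^*)$.

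**Theorem 2:** *For every program (P), the set $D^*$ consists of the optimal dual multipliers of the constraints $z_i\le 1$ in $(P^*)$, and*

$$D\subseteq D^*\subseteq \mathrm{Core}(N,v).$$

*Every member of $F^*$ is unblocked. Moreover $F(P')\subseteq F^*$ and $D(P')\subseteq D^*$ for every reformulation $(P')$.*

**Proof:** Let $x\in X_S$. Take $x^i=x$ for $i\in S$ and $\bar x^i=x$ for $i\notin S$. This shows that $(x,1_S)\in K^*$. Hence each $w\in F^*$ is unblocked, and $D^*$ lies in the core.

Now let $(x,z)\in K^*$. Let $\alpha x\le\beta$ be a row of $(P')$ owned by $i$, or an upper bound of $(P')$ on a variable occurring in such a row. The inequality holds on $X$, and $\alpha$ vanishes on $X_{N\setminus i}$. Since $x^i\in tX$ for every $t>z_i$, we have $\alpha x^i\le\beta z_i$. Since $\bar x^i$ is a multiple of a point of $X_{N\setminus i}$, we have $\alpha\bar x^i=0$. Thus $\alpha x\le\beta z_i$.

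The public rows of $(P')$ hold at $x$ because $x$ is a sum of positive multiples of points of $X$. So $K^*\subseteq K(P')$, and Lemma 1 gives $F(P')\subseteq F^*$ and $D(P')\subseteq D^*$. This applies in particular to (P) itself.

Finally, $K^*\subseteq K$ shows that every feasible solution of $(P^*)$ has $x\in X$. By the first paragraph with $S=N$, its optimal value is $v(N)$. This identifies $D^*$ with the optimal multipliers. Q.E.D.

**Remarks:**

1. For a packing program, $K^*$ consists of the $(x,z)\ge0$ with

$$\sum_{j\in V_i}a_{hj}x_j\le b_hz_i\quad\forall i,h,\qquad\qquad x_j\le u_jz_i\quad\forall i,\ j\in V_i.\tag{1}$$

   These inequalities are necessary because $x^i$ agrees with $x$ on $V_i$ and $A\ge0$. For sufficiency, let $x^i$ be the restriction of $x$ to $V_i$ and take $t_i$ large. So here $D^*$ is itself the dual set of a reformulation, in which each player $i$ owns a copy of every row, truncated to $V_i$.

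2. If every variable involves every player, then $cx\le v(N)\min_iz_i$ on $K^*$, so $D^*$ is the whole core. This covers the two player example of GP in which $D$ can be any closed subinterval of the core.

Let $k(P)$ be the least $k\ge1$ such that $kw\in F$ for every core allocation $w$, with $k(P)=\infty$ if there is none. Define $k^*(P)$ in the same way from $F^*$. Thus $k(P)=1$ means that the core is $D$, and $k^*(P)=1$ means that it is $D^*$. By Theorem 2,

$$k^*(P)\le k(P')\qquad\text{for every reformulation }(P').\tag{2}$$

## 4. Equivalence of the Core and the Ordinary Dual Set

Before estimating $k^*$ we compute the worst case of $k$. In this section each player $i$ owns the single row $A_i$, there are no upper bounds, $X\neq\{0\}$ is bounded, and $b$ is positive and scaled to a vector of ones. The entries of $A$ and $B$ may have any signs.

Let $C=\{x\ge0\mid Bx\le0\}$. Since $X$ is bounded, each extreme ray of $C$ has a generator $r$ with $\max_iA_ir=1$. Put $N(r)=\bigcup_{r_j>0}N_j$, and let $\mu$ be the minimum of $A_ir$ over these generators $r$ and all $i\in N(r)$.

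**Theorem 3:** *Under these assumptions the maximum of $k(P)$ over all objectives $c$ is $1/\mu$ if $\mu>0$, and is infinite otherwise. In particular, the core equals $D$ for every $c$ if and only if $Ar=1_{N(r)}$ for every generator $r$.*

**Proof:** Let $\mu>0$ and let $w$ be in the core. A generator $r$ lies in $X_{N(r)}$, and $A_ir=0$ for $i\notin N(r)$. Hence

$$cr\le w(N(r))\le\mu^{-1}wAr.$$

The generators span the cone $C$, so $cx\le\mu^{-1}wAx\le\mu^{-1}wz$ on $K$. By Lemma 1, $k(P)\le1/\mu$.

For the other direction choose $r$ and $i\in N(r)$ with $A_ir=\mu$, and $h$ with $A_hr=1$. Let $\varphi$ be a linear function that vanishes at $r$ and is positive at the other generators. Put $c=A_h-M\varphi$, with $M>0$ so large that $c$ is nonpositive at those generators. On $X$ we have $cx\le A_hx\le1=cr$, so $v(N)=1$.

If $i\notin S$, then $r$ cannot occur in a nonnegative combination of generators that lies in $X_S$, because $r$ is positive somewhere on $V_i$. Thus $v(S)=0$, and $w=1_{\{i\}}$ is in the core. The pair $(r,(Ar)^+)$ belongs to $K$, so $kw\in F$ requires $1\le k\max\{\mu,0\}$. Q.E.D.

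**Remarks:**

1. Without public constraints the condition says that each column of $A$ is a positive multiple of a 0-1 vector. So in this setting the hypothesis of GP's Theorem 5 is, up to scaling, necessary for equality at every objective. A single edge whose ends have capacities 1 and $M\ge1$ gives $1/\mu=M$.

2. GP's Theorem 7 also follows. Each generator $r$ is a vertex of $X$, so their integrality assumption, together with $A\ge0$, gives $Ar=1_{N(r)}$. A description of the core through generators of a cone also appears in Du et al. [2026, Section 4]. The additions here are the necessity of the condition and the exact factor.

## 5. Approximate Equivalence for Packing Programs

For the stronger dual the dependence on the numerical data disappears.

**Theorem 4:** *Let (P) be a packing program with $n$ players and at most $d$ nonzero entries in each column of $A$. In each of the following cases $kw\in F^*$ for every unblocked $w$, and so $k^*(P)\le k$.*

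*(a) $k=2$, if $d=2$, each player owns one row and there are no upper bounds.*

*(b) $k=5(2\lambda+\lceil\log_\lambda n\rceil)$ for any $\lambda\ge2$, if $d=2$. For $\lambda=\max\{2,\sqrt{\log n}\}$ this is $O(\log n/\log\log n)$.*

*(c) $k=9(1+d^2)\,n^{(d-2)/(d-1)}$, if $d\ge3$.*

*(d) $k=n$, for any $d$.*

**Proof:** Scale the rows so that $b$ is a vector of ones. Fix an unblocked $w$ and a pair $(x,z)$ satisfying (1). We must show that $cx\le k\,wz$. Raising $z$ preserves (1), so by continuity we may assume $z>0$. We may also set $x_j=0$ whenever $c_j\le0$.

*Part (a).* Scale each column so that its largest entry is 1. Choose a player with entry 1 as the *tail* of the variable, and call the other player, if there is one, its *head*. Let $\alpha_l$ and $\beta_l$ be the contributions to $A_lx$ of the variables with tail $l$ and with head $l$. Then $\alpha_l+\beta_l\le z_l$.

Fix a player $l$. Let $\xi_i$ be the sum of the $x_j$ with head $l$ and tail $i$. Inequality (1) for $V_l$ and row $i$ gives $\xi_i\le z_l$. For each $i$ with $\xi_i>0$, let $y^i$ be the restriction of $x/\xi_i$ to these variables. This vector uses all of row $i$, an amount $\sigma_i\in(0,1]$ of row $l$, and nothing else.

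Put $\gamma_i=cy^i-w_i$. If $\sigma(I)\le1$, then $\sum_{i\in I}y^i\in X_{I\cup\{l\}}$. Hence

$$\gamma(I)\le w_l\qquad\text{whenever }\sigma(I)\le1.\tag{3}$$

Let $\beta=\beta_l/z_l\le1$. The vector $\xi/z_l$ lies in the polytope $\{t\mid 0\le t\le1;\ \sigma t\le\beta\}$. We claim that $\gamma t\le(1+\beta)w_l$ on this polytope.

Integral vertices satisfy $\gamma t\le w_l$ by (3). Any other vertex is $t=1_I+\theta1_{\{f\}}$ with $f\notin I$ and $0<\theta<1$. If $\sigma(I)+\sigma_f\le1$, then (3) for $I$ and $I\cup\{f\}$ again gives $\gamma t\le w_l$. Otherwise

$$\theta\sigma_f\le\beta-\sigma(I)\le\beta(1-\sigma(I))\le\beta\sigma_f.$$

So $\theta\le\beta$, and (3) for $I$ and $\{f\}$ proves the claim.

Multiplying by $z_l$ we obtain

$$\sum_{j:\ \mathrm{head}(j)=l}\bigl(c_j-w_{\mathrm{tail}(j)}\bigr)x_j\le w_l(z_l+\beta_l).\tag{4}$$

A variable without a head has $c_j\le w_{\mathrm{tail}(j)}$, since its tail can run it alone at level 1. Summing (4) over $l$ therefore gives

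$$cx\le\sum_lw_l(\alpha_l+\beta_l+z_l)\le2\,wz.$$

*Parts (b) and (c).* We sort the variables into classes and serve each class by a random coalition. Fix $\lambda\ge2$. For each integral power $T$ of $\lambda$ put

$$J_T=\{j\mid T/\lambda<\tau_j\le T\},\qquad\text{where}\quad \tau_j=\min\Bigl\{\max_{i\in N_j}z_i,\ \ n\min_{i\in N_j}z_i\Bigr\}.$$

Fix $T$. We first show that

$$\sum_{j\in J_T}a_{hj}x_j\le T\qquad\text{for every row }h.\tag{5}$$

If $z_{o(h)}\le T$, this follows from (1). Otherwise each $j\in J_T$ with $a_{hj}>0$ has $\tau_j=n\min_{i\in N_j}z_i$, so it lies in some $V_i$ with $z_i\le T/n$. Adding (1) over these at most $n$ players gives (5).

Call $i$ *large* if $z_i>T/\lambda$, and *small* if $T/(\lambda n)<z_i\le T/\lambda$. For $j\in J_T$, all members of $N_j$ are large or small, and at least one is large. So at most $d-1$ are small. Define

$$\pi_i(T)=\begin{cases}1&i\text{ large},\\ (z_i/T)^{1/(d-1)}&i\text{ small},\\ 0&\text{otherwise},\end{cases}$$

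and write $\pi_R=\prod_{i\in R}\pi_i(T)$.

Let $j\in J_T$ and $R\subseteq N_j$. If $R$ has no small member, then $\pi_R=1$. Otherwise $\pi_R\ge\min_{i\in R}z_i/T$. Since also $T\ge\tau_j\ge\min_{i\in N_j}z_i$, we get

$$\frac1{\pi_R}\le1+\sum_{i\in R\text{ small}}\frac T{z_i},\qquad\qquad T\pi_{N_j}\ge\min_{i\in N_j}z_i.\tag{6}$$

Form a coalition $S$ by including each player $i$ independently with probability $\pi_i(T)$. Put $y_j=x_j/(T\pi_{N_j})$ if $j\in J_T$ and $N_j\subseteq S$, and $y_j=0$ otherwise. By (1) and (6), $y\le u$. To restore the row constraints, let

$$L_h=A_hy,\qquad\qquad \hat y_j=\frac{y_j}{1+\sum_{h:\,a_{hj}>0}L_h}.$$

Then $A_h\hat y\le L_h/(1+L_h)\le1$. So $\hat y\in X_S$ and $c\hat y\le w(S)$.

Fix $j\in J_T$ and a row $h$. By independence, followed by (6), (5) and (1),

$$\begin{aligned}E[L_h\mid N_j\subseteq S]&=\sum_{j'\in J_T}\frac{a_{hj'}x_{j'}}{T\,\pi_{N_j\cap N_{j'}}}\\&\le\frac1T\sum_{j'\in J_T}a_{hj'}x_{j'}+\sum_{i\in N_j\text{ small}}\frac1{z_i}\sum_{j'\in V_i}a_{hj'}x_{j'}\ \le\ d.\end{aligned}$$

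On the event $N_j\subseteq S$ the number $y_j$ is constant, and column $j$ meets at most $d$ rows. Jensen's inequality therefore gives $E\hat y_j\ge x_j/(T(1+d^2))$. Taking expectations in $c\hat y\le w(S)$ yields

$$\sum_{j\in J_T}c_jx_j\le(1+d^2)\sum_iw_i\,T\pi_i(T).\tag{7}$$

It remains to sum $T\pi_i(T)$ over $T$. Player $i$ is large when $T<\lambda z_i$, and these powers sum to at most $2\lambda z_i$. The player is small when $\lambda z_i\le T<\lambda nz_i$, and then

$$T\pi_i(T)=z_i(T/z_i)^\delta,\qquad \delta=\frac{d-2}{d-1}.$$

For $d=2$ there are at most $\lceil\log_\lambda n\rceil$ such terms, each equal to $z_i$. Summing (7) proves (b).

For $d\ge3$ take $\lambda=2$. As $\frac12\le\delta<1$, these terms sum to at most $z_i(2n)^\delta/(1-2^{-\delta})\le5n^\delta z_i$. The total is at most $9n^\delta z_i$, which proves (c).

*Part (d).* Number the players so that $z_1\le\dots\le z_n$. Let $x^{(i)}$ be the restriction of $x$ to the variables with $\min N_j=i$. By (1), $x^{(i)}/z_i\in X_{\{i,\dots,n\}}$. Hence $cx^{(i)}\le z_i\,w(\{i,\dots,n\})\le wz$. Sum over $i$. Q.E.D.

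**Remarks:**

1. With $k$ as in the theorem,

$$\mathrm{Core}\ \subseteq\ \{w\mid w(N)=v(N);\ kw\in F^*\}\ \subseteq\ k\text{-Core}.$$

   The middle set has a linear description of polynomial size with auxiliary variables. So one linear program shows either that a given efficient $w$ is outside the core, or that no coalition can earn more than $k$ times its payoff.

2. Consider a transportation game with unit capacities on one side, and take the tails on that side. Then $\sigma_i=1/b_l$, where $b_l$ is the original capacity, so $\xi/z_l$ is a convex combination of sets covered by (3). The right side of (4) improves to $w_lz_l$. No head is a tail, so $D^*$ is the whole core. This recovers the description of many-to-one cores by individual wages (compare Kelso and Crawford [1982]).

## 6. Sharpness of the Bounds

Unblocked vectors are easier to construct than core allocations, and the next lemma converts the former into the latter. Gangam, Taherijam and Vazirani [2025] use a similar device, with two added nodes, for star graphs.

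**Lemma 5:** *Let (P) be a packing program and $w\ge0$. Suppose $N$ is partitioned into one or two classes and every $N_j$ meets every class. One can add a player with one row (a hub) for each class, add variables with two nonzero entries and no upper bounds, and extend $w$ to $\hat w$, so that in the new packing program:*

*(i) coalitions without hubs keep their values;*

*(ii) $\hat w$ is efficient, and every coalition containing a hub receives at least its value;*

*(iii) points of $K^*$, extended by zeros, still satisfy (1).*

**Proof:** Choose $y\ge0$ with $\sum_{o(h)=i}b_hy_h=w_i$ for all $i$, and $M\ge0$ with $Ma_{hj}\ge c_j$ whenever $a_{hj}>0$. For each row $h$ add a variable $\xi_h$ of profit $M+y_h$. It has entry 1 in row $h$ and in the row of the hub of the class of $o(h)$. The right hand side of a hub is the sum of the $b_h$ in its class, and its payoff is $M$ times that sum. Properties (i) and (iii) are immediate.

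Let $S$ contain a hub. Let $R$ be the set of old rows whose owner and whose hub are both in $S$. Every old variable available to $S$ has a positive entry in some row of $R$. So the prices $M+y_h$ on $R$, and zero elsewhere, are dual feasible for the program of $S$. Its value is thus at most $\sum_{h\in R}(M+y_h)b_h\le\hat w(S)$. For the grand coalition, $\xi=b$ attains the total payoff. Q.E.D.

For a bipartite graph we take the two sides as classes, and the graph stays bipartite. Otherwise we use one class. If $w$ is unblocked, then $\hat w$ is in the core. Any $(x,z)$ satisfying (1) then shows that the new program has $k^*\ge cx/wz$.

**Theorem 6:** *There are packing programs, with 0-1 matrices and one row per player, of the following kinds.*

*(a) Transportation games with $k^*$ arbitrarily close to 2.*

*(b) Programs with $d=2$ and upper bounds for which $k^*=\Omega(\log n/\log\log n)$.*

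*(c) For each fixed $d\ge3$, programs without upper bounds for which $k^*=\Omega(n^{(d-2)/(d-1)})$.*

*The same lower bounds hold for $k(P')$, for every reformulation $(P')$ of these programs.*

**Proof:** The last statement follows from (2). In each case we give an unblocked $w$ and a pair $(x,z)$ satisfying (1), and then apply Lemma 5. Intermediate values of $n$ are reached by adding isolated players.

*Part (a).* Take $q$ middle nodes of capacity $q$. Join each to a node $f$ of capacity $q^2$ by an edge of profit $1/q$, and to a node $g$ of capacity 1 by an edge of profit 1. Pay 0 to $g$ and 1 to every other node. A coalition with $t\ge1$ middle nodes earns at most $t+1$ if it contains $f$, and at most 1 if it does not. Without middle nodes it earns nothing. So $w$ is unblocked.

Put $x_j=q-1$ on the edges at $f$ and $x_j=1$ on the edges at $g$. Let $z_g=q$, and $z_i=1$ for the other nodes. Then (1) holds and $cx/wz=(2q-1)/(q+1)$.

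*Part (b).* Let $H\ge2$ be an integer and $q=H^H$. Take a complete bipartite graph with $q$ left nodes of capacity $H$, and right nodes $h=1,\dots,H$ of capacity $H^h$. Every edge has profit 1 and upper bound 1. Pay 3 to each left node and $H^{h-1}$ to right node $h$.

In a coalition with $t$ left nodes, the edges at $h$ earn at most $\min\{H^h,t\}$. So $w$ is unblocked provided that

$$\sum_h\bigl(\min\{H^h,t\}-H^{h-1}\bigr)^+\le3t.$$

The terms with $H^h\le t$ sum to at most $2t$, and those with $H^{h-1}\ge t$ vanish. At most one term remains, and it is at most $t$.

Put $x_j=1$ on all edges, $z_i=1$ on the left, and $z_h=q/H^h\ge1$ on the right. Then (1) holds, $cx=qH$ and $wz=4q$. Thus $k^*\ge H/4$ with $n=H^H+H+2$.

*Part (c).* Let $r=d-1$. Take $r$ groups of $q$ *low* players with right hand side $q$, and $q$ *high* players with right hand side 1. For each high player $h$ choose, independently and uniformly, a partition $M_h$ of the low players into $q$ blocks, each meeting every group once. Each block of $M_h$ gives a variable of profit 1, with entry 1 in the rows of $h$ and of the members of the block.

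For a set $S$ of $t\ge1$ low players, let $Y(S)$ be the number of $h$ for which $M_h$ has a block inside $S$. A coalition whose low players form $S$ earns at most $Y(S)$.

If $t\ge q^{1-1/r}$, then $Y(S)\le q\le tq^{1/r}$. For smaller $t$, the number $Y(S)$ is a sum of independent indicators with

$$EY(S)\le q^2(t/q)^r\le tq^{1/r}.$$

Such a sum satisfies $\Pr[Y\ge R]\le2^{-R}$ whenever $R\ge6EY$ (Mitzenmacher and Upfal [2005, Theorem 4.4]). The probability that $Y(S)\ge6|S|q^{1/r}$ for some nonempty $S$ is therefore at most

$$\sum_{t\ge1}\bigl(rq\,2^{-6q^{1/r}}\bigr)^t,$$

which is below 1 for large $q$. Fix partitions for which this does not happen. Paying $6q^{1/r}$ to low players and 0 to high players then gives an unblocked $w$.

Put $x_j=1$ for all $j$, $z_i=1$ for low players, and $z_h=q$ for high players. A low player lies in exactly one block of each $M_h$, so (1) holds. We have $cx=q^2$ and $wz=6rq^{1+1/r}$. Thus $k^*\ge q^{1-1/r}/(6r)$ with $n=dq+1$. Q.E.D.

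Theorem 4 does not extend to all programs (P). For $0<\varepsilon<1$, let players 1 to 4 own the four rows of

$$\begin{aligned}\text{Max}\quad&x_3+(1+1/\varepsilon)(x_4+x_5)\\ \text{s.t.}\quad&x_1+x_4\le1,\qquad x_2+x_5\le1,\\&\varepsilon x_3-x_1-x_2\le0,\qquad x_4+x_5\le2,\end{aligned}$$

where $x\ge0$ and $x_3$ has upper bound 1. A coalition containing $t$ of the players 1 and 2 earns $(1+1/\varepsilon)t$ with player 4, and at most $\min\{1,t\}$ without. So $w=(1,1,0,2/\varepsilon)$ is in the core.

The pair $x=(\varepsilon,\varepsilon,1,0,0)$, $z=(\varepsilon,\varepsilon,1,0)$ lies in $K^*$. To see this, take $x^1=(\varepsilon,0,0,0,0)$, $x^2=(0,\varepsilon,0,0,0)$, $x^3=x$ and $x^4=0$. Hence $k^*\ge1/(2\varepsilon)$ with only four players.

## 7. Computational Limits

Theorem 6 concerns reformulations. We now show that some loss is unavoidable for any polynomial time method, unless P = NP. We use the NP-hardness of PARTITION and two published gap theorems.

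- There is a rational $\eta>0$ such that, given a family of triples on $3q$ points, it is NP-hard to distinguish whether it contains $q$ disjoint triples or at most $(1-\eta)q$ disjoint triples (Petrank [1994]).
- A *label cover* instance is a bipartite graph with a set of permitted label pairs on each edge. For every fixed $L>1$ it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $L^{-3}$ of them (Arora et al. [1998], Raz [1998]).

**Theorem 7:** *The following problems are NP-hard.*

*(a) To decide whether the core of a transportation game equals $D$, even when $D$ is a single point.*

*(b) For some fixed $\varepsilon>0$, to distinguish whether an efficient vector of a transportation game is in the core or outside the $(1+\varepsilon)$-core.*

*(c) For every fixed $k\ge1$, to distinguish whether an efficient vector is in the core or outside the $k$-core, for packing programs with $d=3$ in which a player may own several rows.*

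**Proof:** *Part (a).* Let $s_1,\dots,s_q$ be positive integers with sum $2\beta$, where $\beta$ is an integer and $s_i\le\beta$. Node $i$ has capacity $s_i$. Join it to a node $f$ of capacity $\beta$ at profit 2, and to a node $g$ of capacity $2\beta$ at profit 1.

Sending $s_i/2$ along both edges at each $i$ earns $3\beta$. The dual solution with price 0 at $g$ and 1 elsewhere has the same value. By complementary slackness it is the only optimal one. So $D=\{w^0\}$, where $w^0_i=s_i$, $w^0_f=\beta$ and $w^0_g=0$.

Since $v(N\setminus i)=3\beta-s_i$ and $v(N\setminus f)=2\beta$, every core allocation has $w_i\le s_i$ and $w_f\le\beta$. Suppose $s(I)=\beta$ for some $I$. Then $I$ and its complement each earn $2\beta$ together with $f$, which forces $w=w^0$.

If there is no such $I$, then

$$w^0(I\cup\{f\})-v(I\cup\{f\})=|s(I)-\beta|\ge1\qquad\text{for all }I\subseteq\{1,\dots,q\}.$$

Moving one unit of payoff from $f$ to $g$ then gives a second core allocation.

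*Part (b).* The construction of Lemma 5 takes polynomial time, so here and in (c) the vector $w$ need not be efficient. Represent each triple by a node of capacity 4. Join it to its three points, of capacity 1, and to a root of capacity $q$. All profits are 1. Pay 3 to each triple, 0 to each point and $(1-\eta/2)q$ to the root.

A set of $q$ disjoint triples, with the points and the root, earns $4q$ and receives $(4-\eta/2)q$. The ratio exceeds $1+\eta/8$.

Suppose instead that at most $(1-\eta)q$ triples are disjoint. Consider a coalition whose $t$ triples cover $3t-a$ points. Listing them and discarding each one that meets an earlier one leaves at least $t-a$ disjoint triples. So $t-a\le(1-\eta)q$. Without the root the coalition earns at most $3t$. With the root it earns at most

$$\min\{4t,\ q+3t-a\}\le3t+\tfrac12(q+t-a)\le3t+(1-\eta/2)q.$$

Thus $w$ is unblocked.

*Part (c).* Take a label cover instance with edge set $E$, for an integer $L>3k$. Each pair of a vertex $a$ and a label is a player, who owns one row with right hand side $|E|$ and is paid $\deg(a)/L$. A root player owns one row with right hand side 1 for each edge, and is paid $|E|/L$. For each edge and each permitted label pair there is a variable of profit 1, with entry 1 in the three corresponding rows.

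A labeling that satisfies all edges, together with the root, earns $|E|$ and receives $3|E|/L<|E|/k$.

Suppose instead that every labeling satisfies at most $|E|/L^3$ edges. A coalition without the root earns nothing. A coalition $S$ with the root earns at most the number of edges that have a permitted pair in $S$.

At most $|E|/L$ of these edges have no more than $L$ labels in $S$ at each end, since a random choice among the labels in $S$ satisfies each such edge with probability at least $L^{-2}$. The other edges meet a vertex $a$ with more than $L$ labels in $S$, and those labels together receive more than $\deg(a)$. Hence $v(S)\le w(S)$. Q.E.D.

**Remarks:**

1. By (a), unless P = NP, no polynomial time algorithm can always produce a linear description of a subset of the core that has the dimension of the core. This is why we compare the core with the dual by scaling payoffs.

2. Theorems 4 and 7 place the best polynomial time factor for testing the core of a transportation game between $1+\varepsilon$ and 2, assuming P ≠ NP. We have shown that 2 is optimal among reformulations. Whether another kind of algorithm can beat it remains open.

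## References

Arora, S., C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998): "Proof Verification and the Hardness of Approximation Problems," *Journal of the ACM*, **45**, 501-555.

Balas, E. (1979): "Disjunctive Programming," *Annals of Discrete Mathematics*, **5**, 3-51.

Bansal, N., N. Korula, V. Nagarajan and A. Srinivasan (2012): "Solving Packing Integer Programs via Randomized Rounding with Alterations," *Theory of Computing*, **8**, 533-565.

Biró, P., W. Kern, D. Paulusma and P. Wojuteczky (2018): "The Stable Fixtures Problem with Payments," *Games and Economic Behavior*, **108**, 245-268.

Caprara, A. and A.N. Letchford (2010): "New Techniques for Cost Sharing in Combinatorial Optimization Games," *Mathematical Programming*, **124**, 93-118.

Demaine, E.D., U. Feige, M. Hajiaghayi and M.R. Salavatipour (2008): "Combination Can Be Hard: Approximability of the Unique Coverage Problem," *SIAM Journal on Computing*, **38**, 1464-1483.

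Deng, X., T. Ibaraki and H. Nagamochi (1999): "Algorithmic Aspects of the Core of Combinatorial Optimization Games," *Mathematics of Operations Research*, **24**, 751-766.

Du, D., Q. Fang, B. Liu, T. Lu and C. Wu (2026): "Full Characterization of Core for Nonlinear Optimization Games," arXiv:2601.13124.

Fang, Q., S. Zhu, M. Cai and X. Deng (2002): "On Computational Complexity of Membership Test in Flow Games and Linear Production Games," *International Journal of Game Theory*, **31**, 39-45.

Gamble, A.B. and A.I. Pazgal (1995): "A Linear Programming Framework for Network Games," Discussion Paper No. 1119, Northwestern University.

Gangam, R.R., N. Garg, P. Shahkar and V.V. Vazirani (2024): "Equitable Core Imputations for Max-Flow, MST and b-Matching Games," arXiv:2403.06037.

Gangam, R.R., S. Taherijam and V.V. Vazirani (2025): "On the Core of the b-Matching Game," arXiv:2502.01914.

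Goemans, M.X. and M. Skutella (2004): "Cooperative Facility Location Games," *Journal of Algorithms*, **50**, 194-214.

Kelso, A.S. and V.P. Crawford (1982): "Job Matching, Coalition Formation, and Gross Substitutes," *Econometrica*, **50**, 1483-1504.

Mitzenmacher, M. and E. Upfal (2005): *Probability and Computing*, Cambridge University Press.

Owen, G. (1975): "On the Core of Linear Production Games," *Mathematical Programming*, **9**, 358-370.

Petrank, E. (1994): "The Hardness of Approximation: Gap Location," *Computational Complexity*, **4**, 133-157.

Raz, R. (1998): "A Parallel Repetition Theorem," *SIAM Journal on Computing*, **27**, 763-803.

Samet, D. and E. Zemel (1984): "On the Core and Dual Set of Linear Programming Games," *Mathematics of Operations Research*, **9**, 309-316.

Sánchez-Soriano, J., M.A. López and I. García-Jurado (2001): "On the Core of Transportation Games," *Mathematical Social Sciences*, **41**, 215-225.

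Shapley, L.S. and M. Shubik (1972): "The Assignment Game I: The Core," *International Journal of Game Theory*, **1**, 111-130.

Vazirani, V.V. (2023): "LP-Duality Theory and the Cores of Games," arXiv:2302.07627.
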